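\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cm}{C_{\mathrm{mean}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title[A Direct Convergence Proof for ProxiCBO]{Global Convergence of ProxiCBO: A Direct Finite-Particle Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

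\begin{document}

\begin{abstract}
Zhang, Ma, Kitichotkul, Rapp and Boufounos proved that the particles of ProxiCBO, a consensus-based method for composite optimization, concentrate at the global minimizer. Their proof passes through the mean-field limit and a quantitative propagation of chaos estimate. We give a short proof that stays with the $N$ particles and consists of one stopping time and two applications of It\^o's formula. The key step is a product supermartingale, which shows that with high probability a fixed fraction of the particles lies near the minimizer. The argument needs only a finite second moment of the initial law, and it replaces the $O(N^{-1})$ error by an exponentially small one that is uniform in the inverse temperature.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a particle method for the \textit{composite optimization} problem
\begin{equation}\label{obj}
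\min_{v\in\R^d}\ \CE(v),\qquad \CE=f+g,
\end{equation}
in which $f$ is smooth and need not be convex, while $g$ is convex and need not be smooth.

In consensus-based optimization (CBO)~\cite{PTTM,CCTT,CJLZ}, noisy particles drift toward a weighted average of their positions, with weights that favor small objective values. The method \textit{ProxiCBO} of Zhang, Ma, Kitichotkul, Rapp and Boufounos~\cite{ZMKRB} adds a proximal-gradient drift and a matching noise. Their main result~\cite[Theorem~3.1]{ZMKRB} says that, for a suitable inverse temperature $\alpha$, the smallest mean squared distance from the particles to the minimizer over an explicit time interval has expectation at most $\delta/2+O(N^{-1})$.

The proof in~\cite{ZMKRB} shows that each particle follows a copy of the mean-field process. The conclusion requires much less. For large $\alpha$, the weighted average is close to the minimizer as soon as a small fraction of the particles is close to it and the second moment is bounded. It is therefore enough to bound that fraction from below, and this can be done directly.

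\subsection{Contributions}
\begin{itemize}
\item We prove~\cite[Theorem~3.1]{ZMKRB} with the same parameter condition, the same time horizon, and a constant of the same form (Corollary~\ref{cor:main}). No result of~\cite{ZMKRB} is used. The proof needs no mean-field equation, fixed-point theorem, Wasserstein stability estimate, importance-sampling bound, or higher moment estimate.
\item The proof gives a stronger statement (Theorem~\ref{thm:main}). The finite-particle error is $Ke^{-yN}$, where $K$ and $y$ do not depend on $\alpha$. The growth conditions on $\CE$ are dropped, and the initial law needs only two moments.
\end{itemize}

\subsection{Related Work}
The closest earlier argument is that of Fornasier, Klock and Riedl~\cite{FKR} for the mean-field equation of CBO. It combines a differential inequality for the squared distance to the minimizer, a quantitative Laplace principle, and a lower bound on the mass near the minimizer obtained from a compactly supported test function. It was extended to anisotropic noise, with a tensor-product test function, in~\cite{FKRaniso}, to gradient forces in~\cite{Riedl}, and to proximal-gradient forces in~\cite{ZMKRB}. We take this three-part plan from those works. To reach finitely many particles, \cite{ZMKRB} then refines the propagation of chaos estimate of Gerber, Hoffmann and Vaes~\cite{GHV}. Bonandin, Riedl and Veneruso~\cite{BRV} follow the same two-stage route for time-discrete CBO.

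Several papers work at the particle level. The error estimates in~\cite{HJK,HHK} require well-prepared initial data. Bellavia, Fornasier, Malaspina and Roith~\cite{BFMR} apply a finite-agent Laplace principle to a decentralized time-discrete scheme. They assume that some agent visits a neighborhood of the minimizer with sufficient probability, and verify this for a simplified dynamics. For the interacting system considered here, we prove a statement of this kind (Proposition~\ref{prop:mass}). Stopped supermartingales~\cite{Kushner}, Chernoff's method, and cosine test functions for confinement estimates are all classical. To our knowledge, their use to remove the mean-field limit from the analysis of CBO is new.

\subsection{Organization}
Section~\ref{sec:method} recalls the dynamics. Section~\ref{sec:theory} states the main result and deduces it from two estimates, which are proved in the appendix.

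\subsection{Notations}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $v_k$ for the $k$-th coordinate of $v$, and $u_+=\max\{u,0\}$. The Wasserstein distance appears only with a Dirac mass as one argument, in which case $\CW_2^2(\rho,\delta_{v^*})=\int\|v-v^*\|_2^2\,d\rho(v)$.

\section{Methodology}\label{sec:method}

\subsection{Continuous-time Dynamics}
As in~\cite{ZMKRB}, the parameters $\alpha,\lambda_1,\lambda_2,\sigma_1,\sigma_2,\mu$ are positive. The particles $V_t^1,\dots,V_t^N$ have empirical measure $\widehat\rho^N_t=\frac1N\sum_i\delta_{V_t^i}$ and \textit{consensus point}
\[
m_t=\sum_{i=1}^N w_t^iV_t^i,\qquad w_t^i=\frac{e^{-\alpha\CE(V_t^i)}}{\sum_{n=1}^N e^{-\alpha\CE(V_t^n)}}.
\]
Let $\prox_{\mu g}(v)$ be the minimizer of $u\mapsto g(u)+\frac1{2\mu}\|u-v\|_2^2$. The Moreau envelope of $g$ has gradient $\nabla M_{\mu g}=\frac1\mu(\mathrm{Id}-\prox_{\mu g})$, and the proximal-gradient force is
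\[
G(v)=\nabla f(v)+\nabla M_{\mu g}\big(v-\mu\nabla f(v)\big).
\]
With $a_t^1(v)=v-m_t$ and $a_t^2(v)=G(v)$, the ProxiCBO system with anisotropic noise is
\begin{equation}\label{dyn}
dV_t^i=\sum_{j=1}^2\Big(-\lambda_j\,a_t^j(V_t^i)\,dt+\sigma_j\diag\big(a_t^j(V_t^i)\big)\,dB_t^{i,j}\Big),\qquad i=1,\dots,N.
\end{equation}
The $B^{i,j}$ are $2N$ independent standard Brownian motions in $\R^d$. The initial positions are i.i.d.\ with law $\rho_0$ and are independent of the Brownian motions.

\subsection{Evolution of Test Functions}
For $\varphi\in\mathcal C^2(\R^d)$, It\^o's formula shows that $\varphi(V^i_t)$ has drift $\CL_t\varphi(V_t^i)$, where
\begin{equation}\label{gen}
\CL_t\varphi(v)=\sum_{j=1}^2\sum_{k=1}^d\Big(-\lambda_j\,a^j_t(v)_k\,\partial_k\varphi(v)+\frac{\sigma_j^2}{2}\,a^j_t(v)_k^2\,\partial_k^2\varphi(v)\Big).
\end{equation}
Its local martingale part is an integral against $B^{i,1}$ and $B^{i,2}$ only. Hence $\varphi(V^i)$ and $\varphi(V^n)$ have zero quadratic covariation for $i\ne n$, although the particles are dependent. This fact takes the place of propagation of chaos.

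\section{Theoretical Analysis}\label{sec:theory}

\subsection{Constants}\label{sec:constants}
Let $v^*$ be the minimizer in~\eqref{obj}, $L_f$ a Lipschitz constant of $\nabla f$, and $\delta>0$ the tolerance. Put
\[
L=2L_f+\frac1\mu,\qquad
\chi=2\lambda_1-\sigma_1^2-\lambda_2L-\sigma_2^2L^2,\qquad
T^*=\frac2\chi\log\frac{4\,\CW_2^2(\rho_0,\delta_{v^*})}{\delta}.
\]
The theorem of~\cite{ZMKRB} is stated with the constant
\begin{equation}\label{Cmean}
\Cm=C\,\big(T^*+(T^*)^2\big)\,e^{C(T^*+(T^*)^2)(1+\Psi)}\,\Lambda,
\end{equation}
where, for $V_0\sim\rho_0$ and $k_p=\max\{(T^*)^p+(T^*)^{p/2},\,(T^*)^{p-1}+(T^*)^{p/2-1}\}$,
\[
\Lambda=\big(\E\|V_0\|_2^8+k_8\|v^*\|_2^8\big)^{3/4}e^{CT^*k_8}
+e^{\Phi}\big(\max\{k_4,k_2^2\}\|v^*\|_2^4+\E\|V_0\|_2^4\big)^{1/2}.
\]
Here $C$ may depend only on $\alpha,\lambda_1,\lambda_2,\sigma_1,\sigma_2,\mu$ and the constants in the assumptions on $\CE$. The quantities $\Psi$ and $\Phi$ are given in~\cite[Section~3.1]{ZMKRB}; we need only that they are nonnegative.

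\subsection{Main Result}

\begin{assumption}\label{assump}
(a) The function $f$ is differentiable with $L_f$-Lipschitz gradient, and $g:\R^d\to\R$ is convex.\\
(b) There is $v^*\in\R^d$ such that $\inf\{\CE(v):\|v-v^*\|_2>\varrho\}>\CE(v^*)$ for every $\varrho>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assump} holds, $\chi>0$, $v^*\in\supp(\rho_0)$, and $0<\delta<\CW_2^2(\rho_0,\delta_{v^*})<\infty$. There are constants $\alpha_0,K,y>0$, depending on neither $\alpha$ nor $N$, such that for all $\alpha\ge\alpha_0$ and all $N\ge1$,
\begin{equation}\label{mainbound}
\E\Big[\min_{t\in[0,T^*]}\CW_2^2(\widehat\rho_t^N,\delta_{v^*})\Big]
\le\frac\delta2+Ke^{-yN}
\le\frac\delta2+\frac{\delta e^{\alpha}}{N}.
\end{equation}
\end{theorem}

Assumption~\ref{assump} is weaker than~\cite[Assumption~1]{ZMKRB}. Items (i)--(iii) of the latter contain (a), with $g$ finite because (ii) is a local Lipschitz bound on $\CE$. Item (iv) is a growth condition that we do not use. Item (v) provides $R_0,\CE_\infty,\eta,\nu>0$ such that $\CE(v)-\CE(v^*)$ exceeds $\CE_\infty$ when $\|v-v^*\|_\infty>R_0$, and is at least $(\eta\|v-v^*\|_\infty)^{1/\nu}$ otherwise. This gives (b), with a gap of at least $\min\{\CE_\infty,(\eta\varrho/\sqrt d)^{1/\nu}\}$. The next statement therefore contains both assertions of~\cite[Theorem~3.1]{ZMKRB}.

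\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\rho_0$ have finite moments of all orders. Let $\alpha\ge\alpha_0$, and define $\Cm$ by~\eqref{Cmean} with any $C\ge4\chi e^\alpha$. Then for all $N\ge1$,
\[
\E\Big[\min_{t\in[0,T^*]}\CW_2^2(\widehat\rho_t^N,\delta_{v^*})\Big]\le\frac{2\Cm}{N}+\frac\delta2 ,
\]
and the left-hand side is less than $\delta$ whenever $N>\Cm/\delta$.
\end{corollary}

The plan is to stop the system when too few particles are near $v^*$ or when the mean squared distance becomes too large. Until then the consensus point is close to $v^*$ (Section~\ref{sec:local}). It follows that stopping for lack of particles is exponentially unlikely (Section~\ref{sec:mass}) and that the mean squared distance decays (Section~\ref{sec:decay}). Section~\ref{sec:proof} combines these facts.

\subsection{Well-posedness of~\eqref{dyn}}
An SDE with locally Lipschitz coefficients of linear growth and square-integrable initial data has a unique global strong solution, and its paths are continuous~\cite[Chapter~2, Theorem~3.4]{Mao}. This applies to~\eqref{dyn}. Indeed, $\CE$ is locally Lipschitz by Assumption~\ref{assump}(a), so $m_t$ is a locally Lipschitz function of the positions. Moreover $\|m_t\|_2\le\max_i\|V_t^i\|_2$, and $G$ is Lipschitz by Lemma~\ref{lem:G}.

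\subsection{Localization of the Consensus Point}\label{sec:local}
We work under the hypotheses of Theorem~\ref{thm:main}. Its statement is invariant under translating $\R^d$ and adding a constant to $f$, so in its proof we take $v^*=0$ and $\CE(0)=0$. We make three choices, none of which involves $\alpha$ or $N$.

\smallskip
\noindent\textit{A small cube.} Let
\[
b=\sigma_1^2+\frac{2(\lambda_1-\sigma_1^2)^2}{\chi},\qquad
\eps=\min\Big\{\delta,\frac{\chi\delta}{32b}\Big\},\qquad
q=\min\Big\{1,\ \frac12\inf_{\|v\|_2^2>\eps}\CE(v)\Big\}>0 .
\]
By continuity there is $r>0$ such that $\CE\le q$ on $Q=(-\pi r/2,\pi r/2)^d$. The definition of $q$ then forces $\|v\|_2^2\le\eps$ on $Q$.

\smallskip
\noindent\textit{A lower threshold.} Let $\phi(v)=\prod_{k=1}^d\cos^3(v_k/r)$ on $Q$ and $\phi=0$ elsewhere. Then $0\le\phi\le1$. Since $\cos^3$ has triple zeros at $\pm\pi/2$, the function $\phi$ is $\mathcal C^2$, and its first and second derivatives vanish outside $Q$. Put
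\[
c=\frac{3d}{4}\Big(\frac{\lambda_1^2}{\sigma_1^2}+\frac{\lambda_2^2}{\sigma_2^2}\Big)+\frac{3\eps}{2r^2}\big(6\sigma_1^2+L^2\sigma_2^2\big),
\qquad
y=\frac14e^{-cT^*}\int\phi\,d\rho_0 .
\]
We have $y>0$ because $0\in\supp(\rho_0)$.

\smallskip
\noindent\textit{An upper threshold.} Choose $K\ge\delta$ with $\int(\|v\|_2^2-K)_+\,d\rho_0\le\delta/8$, and put
\[
R=Ke^{\chi T^*/2},\qquad \alpha_0=\frac1q\log\frac{R}{\eps y}>0 .
\]

Now fix $\alpha\ge\alpha_0$ and $N\ge1$. We follow the two continuous processes
\[
W_t=\frac1N\sum_{i=1}^N\|V_t^i\|_2^2=\CW_2^2(\widehat\rho^N_t,\delta_0),\qquad
Y_t=\frac1N\sum_{i=1}^N\phi(V_t^i)
\]
up to the stopping time
\[
\tau=\min\big\{T^*,\ \inf\{t\ge0:\ Y_t\le y\ \text{ or }\ W_t\ge R\}\big\}.
\]
For $t<\tau$ every particle satisfies $\|V_t^i\|_2^2<NR$. Thus all stochastic integrals below, stopped at $\tau$, have bounded integrands and mean zero.

The following lemma is a form of the quantitative Laplace principle of~\cite{FKR}.

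\begin{lemma}\label{lem:laplace}
For $t<\tau$ we have $\|m_t\|_2^2\le2\eps$.
\end{lemma}

\begin{proof}
Since $e^{-\alpha\CE}\ge e^{-\alpha q}\phi$, the denominator of $w_t^i$ is at least $e^{-\alpha q}NY_t\ge e^{-\alpha q}Ny$. If $\|V_t^i\|_2^2>\eps$, then $\CE(V_t^i)\ge2q$, and so $w_t^i\le e^{-\alpha q}/(Ny)$. By convexity,
\[
\|m_t\|_2^2\le\sum_{i=1}^Nw_t^i\|V_t^i\|_2^2\le\eps+\frac{e^{-\alpha q}}{y}W_t\le\eps+\frac{e^{-\alpha_0q}R}{y}=2\eps.\qedhere
\]
\end{proof}

\subsection{Mass Near the Minimizer}\label{sec:mass}
The first estimate handles the randomness of the initial sample and of the noise together.

\begin{proposition}\label{prop:mass}
$\P(Y_\tau\le y)\le e^{-yN}$.
\end{proposition}

The proof, in Appendix~\ref{app:mass}, shows that $\prod_i\big(1-\frac12e^{-c(T^*-t)}\phi(V_t^i)\big)$ is a supermartingale up to time $\tau$.

\subsection{Decay of the Mean Squared Distance}\label{sec:decay}
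The second estimate is the one that explains the form of $\chi$.

\begin{proposition}\label{prop:decay}
$\E\big[e^{-\chi(T^*-\tau)/2}\,W_\tau\big]\le3\delta/8$.
\end{proposition}

The proof, in Appendix~\ref{app:decay}, applies It\^o's formula to $e^{\chi t/2}W_t$.

\subsection{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On every path,
\[
\min\{W_{T^*},K\}\le e^{-\chi(T^*-\tau)/2}\,W_\tau+K\,\mathbf 1_{\{Y_\tau\le y\}} .
\]
Indeed, if $\tau=T^*$, the first term on the right equals $W_{T^*}$. If $W_\tau\ge R$, it is at least $e^{-\chi T^*/2}R=K$. In the remaining case $Y_\tau\le y$. Propositions~\ref{prop:mass} and~\ref{prop:decay} therefore give
\[
\E\big[\min\{W_{T^*},K\}\big]\le\frac{3\delta}8+Ke^{-yN}.
\]
Next,
\[
\min_{t\in[0,T^*]}W_t\le\min\{W_{T^*},W_0\}\le\min\{W_{T^*},K\}+(W_0-K)_+ ,
\]
and convexity gives $\E(W_0-K)_+\le\int(\|v\|_2^2-K)_+\,d\rho_0\le\delta/8$. This proves the first inequality in~\eqref{mainbound}. The second follows from $K\le R$, $\eps\le\delta$ and $q\le1$:
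\[
Ke^{-yN}\le\frac{R}{yN}=\frac{\eps e^{q\alpha_0}}{N}\le\frac{\delta e^\alpha}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We return to the original coordinates. Since $k_2\ge1$ and $\Phi\ge0$, we have $\Lambda\ge\max\{\|v^*\|_2^2,\E\|V_0\|_2^2\}\ge\frac14\CW_2^2(\rho_0,\delta_{v^*})>\delta/4$. Also $T^*>(2\log4)/\chi>2/\chi$. Hence $\Cm\ge CT^*\Lambda\ge2\delta e^\alpha$. By~\eqref{mainbound}, the expectation is at most $\delta/2+\Cm/(2N)$, which gives both claims.
\end{proof}

\begin{remark}
By~\eqref{mainbound}, any $N>y^{-1}\log(2K/\delta)$ gives an expected error below $\delta$, for all $\alpha\ge\alpha_0$ at once. This number still grows at least exponentially with the dimension, through the factor $e^{cT^*}$.
\end{remark}

\appendix
\section*{Appendix}
We keep the normalization $v^*=0$ and the notation of Section~\ref{sec:local}.

\section{Technical Lemma on the Proximal-Gradient Force}
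These standard bounds also appear in~\cite[Appendix~F]{ZMKRB}.

\begin{lemma}\label{lem:G}
The map $G$ is $L$-Lipschitz, $G(0)=0$, and $\langle v,G(v)\rangle\ge-L_f\|v\|_2^2$ for all $v$.
\end{lemma}

\begin{proof}
We use two facts from convex analysis~\cite[Chapters~12 and~16]{BC}: the maps $\prox_{\mu g}$ and $\mathrm{Id}-\prox_{\mu g}$ are $1$-Lipschitz, and $p=\prox_{\mu g}(u)$ if and only if $u-p\in\mu\,\partial g(p)$. By the first, $G$ has Lipschitz constant $L_f+(1+\mu L_f)/\mu=L$, and $P(v)=\prox_{\mu g}(v-\mu\nabla f(v))$ has Lipschitz constant $1+\mu L_f$. Since $0$ minimizes $f+g$, we have $-\nabla f(0)\in\partial g(0)$, so $P(0)=0$ by the second fact. From $\mu G(v)=v-P(v)$ we obtain $G(0)=0$ and $\mu\langle v,G(v)\rangle\ge\|v\|_2^2-(1+\mu L_f)\|v\|_2^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mass}}\label{app:mass}

\begin{proof}
We first show that
\begin{equation}\label{sub}
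\CL_t\phi\ge-c\,\phi\quad\text{on }\R^d,\ \text{ for }t<\tau .
\end{equation}
Outside $Q$ both sides vanish. At $v\in Q$, with $\theta_k=\tan(v_k/r)/r$, we have $\partial_k\phi=-3\theta_k\phi$ and $\partial_k^2\phi=(6\theta_k^2-3/r^2)\phi$. Completing the square gives, for every real $a$,
\[
-\lambda_ja\,\partial_k\phi+\frac{\sigma_j^2}2a^2\,\partial_k^2\phi
=3\Big(\lambda_ja\theta_k+\sigma_j^2(a\theta_k)^2-\frac{\sigma_j^2a^2}{2r^2}\Big)\phi
\ge-\Big(\frac{3\lambda_j^2}{4\sigma_j^2}+\frac{3\sigma_j^2a^2}{2r^2}\Big)\phi .
\]
Take $a=a_t^j(v)_k$ and sum over $j$ and $k$. Since $\|v\|_2^2\le\eps$, Lemma~\ref{lem:laplace} gives $\|a_t^1(v)\|_2^2\le6\eps$ and Lemma~\ref{lem:G} gives $\|a_t^2(v)\|_2^2\le L^2\eps$. This proves~\eqref{sub}.

For $t\le T^*$, define
\[
Z_t^i=1-\tfrac12e^{-c(T^*-t)}\phi(V_t^i)\in[\tfrac12,1],\qquad Z_t=\prod_{i=1}^NZ_t^i .
\]
The drift of $Z_t^i$ is $-\frac12e^{-c(T^*-t)}(c\phi+\CL_t\phi)(V_t^i)$, which is nonpositive for $t<\tau$ by~\eqref{sub}. Distinct factors have zero quadratic covariation, so It\^o's product rule reads $dZ_t=\sum_i\big(\prod_{n\ne i}Z_t^n\big)\,dZ_t^i$. Hence $Z$ also has nonpositive drift before $\tau$. As the initial positions are i.i.d.,
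\[
\E Z_\tau\le\E Z_0=(1-2y)^N\le e^{-2yN}.
\]
On the other hand, $1-u/2\ge e^{-u}$ for $u\in[0,1]$. So $Z_\tau^i\ge e^{-\phi(V_\tau^i)}$, and $Z_\tau\ge e^{-NY_\tau}$. Markov's inequality yields
\[
\P(Y_\tau\le y)\le\P\big(Z_\tau\ge e^{-yN}\big)\le e^{yN}e^{-2yN}=e^{-yN}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

\begin{proof}
We begin with a pointwise version of the energy computation in~\cite{FKR,ZMKRB}. Let $\varphi(v)=\|v\|_2^2$. By~\eqref{gen}, Lemma~\ref{lem:G} with $2L_f\le L$, and Young's inequality,
\begin{align*}
\CL_t\varphi(v)
&=-2\lambda_1\langle v,v-m_t\rangle+\sigma_1^2\|v-m_t\|_2^2-2\lambda_2\langle v,G(v)\rangle+\sigma_2^2\|G(v)\|_2^2\\
&\le-\chi\|v\|_2^2+2(\lambda_1-\sigma_1^2)\langle v,m_t\rangle+\sigma_1^2\|m_t\|_2^2\\
&\le-\frac\chi2\|v\|_2^2+b\,\|m_t\|_2^2 .
\end{align*}
Average over the particles and apply Lemma~\ref{lem:laplace}. For $t<\tau$, the drift of $e^{\chi t/2}W_t$ is then at most $2b\eps\,e^{\chi t/2}$, so
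\[
\E\big[e^{\chi\tau/2}W_\tau\big]\le\E W_0+\frac{4b\eps}{\chi}\,e^{\chi T^*/2}.
\]
Multiply by $e^{-\chi T^*/2}$. Since $\E W_0=\CW_2^2(\rho_0,\delta_0)$, the first term on the right becomes $\delta/4$ by the definition of $T^*$. The second becomes $4b\eps/\chi\le\delta/8$.
\end{proof}

\end{document}
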